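# Rings of Heaviside neural mass models: universality and the complexity of synchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

For a ring of Wilson-Cowan oscillators with a continuous firing rate, the linear stability of synchrony is settled by one 2×2 Floquet problem for each Fourier mode. For a Heaviside firing rate this reduction breaks down, because the order in which nodes switch depends on the perturbation. We show that no efficient criterion can replace it unless P = PSPACE. Take any Heaviside node with positive weights and a linearly stable cycle that crosses the switching manifolds transversally. We construct non-negative symmetric circulant networks of this node in which arbitrarily small perturbations of synchrony follow a prescribed dissipative lattice dynamical system, with any prescribed accuracy in the vector field. The connectivity is a fixed finite-range kernel plus a spatially periodic long-range one. Given a cellular automaton with a spreading state, we can make synchrony unstable at exactly those ring sizes for which the automaton can survive for ever. For a node with rational parameters it follows that stability is PSPACE-hard to decide on a single ring, and that stability on all rings with a given connectivity profile is undecidable. In all of these networks synchrony is linearly stable for every sufficiently steep piecewise linear firing rate.

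## 1 Introduction

The Wilson-Cowan equations [1] are a standard building block for large scale models of the brain, and a first question about any network of them is whether it can oscillate in synchrony. Coombes, Lai, Şayli and Thul [2] answered this for circulant networks with a piecewise linear (PWL) firing rate, using an explicit form of the master stability function [3]. With a Heaviside firing rate they met an obstacle. All nodes reach threshold together, so the propagator over one period depends on the order of the crossings, and its eigenvalues do not determine stability. Their numerical spectra nevertheless clustered around those of the steep PWL model. This left two questions. What criterion replaces the master stability function? Does the steep PWL network predict the Heaviside one?

Dependence on ordering is familiar from Glass networks [4] and from the general theory of simultaneous events [5]. For inhibitory pulse-coupled oscillators, Timme and Wolf [6] overcame it because all of their propagators are stochastic matrices. One might hope for a similar result here, at least on a symmetric ring with weak coupling. We show instead that the neighbourhood of synchrony on such a ring can carry out arbitrary computations, none of which is visible to the PWL linearisation.

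Stability is known to be undecidable for saturated linear systems [7] and polynomial vector fields [8, 9], and an analogous result holds for spectral gaps of translation invariant lattices [10]. As in [8, 9], we store a computation in the direction of a perturbation and its outcome in the growth rate. However, we are not free to design the vector field. The node is given, all sites are equivalent, and all connections are reciprocal and non-negative. The perturbation must therefore build its own circuit by breaking the symmetry of the ring. The main work is to prove that every perturbation either does so or decays.

In §2 we introduce the model and state the results on stability. In §3 we derive a phase equation whose interaction function has a corner. In §4 we design a ring that follows a prescribed dynamical system, and in §5 we prove that it does so. In §6 we apply this to automata, and in §7 we discuss what remains open.

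## 2 The Wilson-Cowan model on a ring

A single node obeys
$$
\dot u=-u+F(U),\quad \tau\dot v=-v+F(V),\qquad U=I_u+w^{uu}u-w^{vu}v,\quad V=I_v+w^{uv}u-w^{vv}v,
$$
with $\tau$ and all four weights positive. The firing rate is either the Heaviside function $H$ or the PWL function $F_\epsilon(x)=\min(1,\max(0,x/\epsilon))$. We assume throughout:

**(N)** For $F=H$ the node has a periodic orbit, of period $\Delta$, along which $(U,V)$ has signs $(-,-),(+,-),(+,+),(-,+)$ in turn. The four crossings are distinct and transversal, and the non-trivial Floquet multiplier satisfies $\varrho<1$.

This is the type of stable orbit studied in [2]. An exact example is
$$
\tau=1,\quad I_u=1,\quad I_v=-1,\quad (w^{uu},w^{vu},w^{uv},w^{vv})=(3,5,3,1). \tag{1}
$$
Its orbit is the polygon with vertices $(\frac13,\frac25),(\frac49,\frac13),(\frac23,\frac35),(\frac59,\frac23)$, with $\Delta=\log4$ and $\varrho=1/4$.

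In a network on $\mathbb Z_N$ each weight $w^{\alpha\beta}$ is replaced by a non-negative symmetric circulant matrix $\mathcal W^{\alpha\beta}$ with row sum $w^{\alpha\beta}$. The orbit of the node then gives a synchronous orbit. Solutions are understood in the sense of Filippov, and stability always means orbital stability.

To compare rings of different sizes, define a *profile* to be an integer $M$ together with even non-negative functions $J^{\alpha\beta}$ on $\mathbb Z$, of finite support, and $\bar J^{\alpha\beta}$ on $\mathbb Z_M$. We require $\sum J^{\alpha\beta}+\sum\bar J^{\alpha\beta}=w^{\alpha\beta}$. For each $n\ge1$ the profile defines a ring of size $N=Mn$ by
$$
\mathcal W^{\alpha\beta}_{ij}=\sum_{d\equiv j-i\ (\mathrm{mod}\ N)}J^{\alpha\beta}(d)+\frac1n\bar J^{\alpha\beta}(j-i). \tag{2}
$$
The second term is an idealised form of the periodically modulated long-range connections used in models of visual cortex [11].

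We consider cellular automata with a finite alphabet, a nearest-neighbour rule, and a *spreading state* $0$. This means that the rule returns $0$ whenever one of its arguments is $0$. A configuration is *immortal* if $0$ never appears in its orbit.

**Theorem 1.** *Let the node satisfy (N). For every cellular automaton with a spreading state there are a profile and an $\epsilon_0>0$ such that the following hold for every $n\geq1$.*

*(a) With $F=H$, synchrony on the ring (2) is unstable if the automaton has an immortal configuration on $\mathbb Z_n$. Otherwise it is exponentially stable.*

*(b) With $F=F_\epsilon$ and $0<\epsilon<\epsilon_0$, the continuation of the synchronous orbit is linearly stable.*

*If the node has rational parameters, the profile can be taken rational and computed from the automaton.*

**Theorem 2.** *Fix a node with rational parameters that satisfies (N), and let $F=H$.*

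*(a) No algorithm decides, from a rational profile, whether synchrony is stable for every $n$.*

*(b) It is PSPACE-hard to decide whether synchrony is stable for one given set of four rational, non-negative, symmetric circulant matrices with row sums $w^{\alpha\beta}$.*

*Both statements hold for Lyapunov, asymptotic and exponential stability. They remain true when restricted to networks that are linearly stable for all sufficiently steep PWL firing rates.*

For example, let cells hold elements of $\mathbb Z_k$, with a separate spreading state, and let a cell survive unchanged only if its right neighbour is larger by one. Then synchrony is unstable exactly when $k$ divides $n$. A continuous dispersion relation cannot behave in this way, since one exponentially growing mode would give instability for all large $n$.

## 3 A phase equation with a corner

We use weak coupling,
$$
\mathcal W^{\alpha\beta}=w^{\alpha\beta}I+\nu\big(\mathcal K^{\alpha\beta}-\operatorname{diag}(\mathcal K^{\alpha\beta}\mathbf 1)\big),\qquad \mathcal K^{\alpha\beta}\ge0,\quad \mathcal K^{uv}=0. \tag{3}
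$$
Phase reduction is classical [12], but we need a version whose error is small relative to the size of the perturbation.

### 3.1 The available interactions

Number the events $k=1,\dots,4$ in the order $u$ on, $v$ on, $u$ off, $v$ off. At event $k$, let $y\in\{u,v\}$ be the variable that switches and let $Y\in\{U,V\}$ be its argument. Superscripts $-$ and $+$ denote values just before and just after the event. Let $Z$ be the gradient of the asymptotic phase, normalised by $Z_u\dot u+Z_v\dot v=1$.

Adding a small constant $\zeta$ to $Y$ advances the event by $\zeta/\dot Y^-$ to first order. It therefore advances the phase by $\mu_k\zeta$, where
$$
\mu_k=Z_y^+(\dot y^+-\dot y^-)/\dot Y^-,\qquad Z^--Z^+=\mu_k\nabla Y .
$$

An *edge with slopes* $(h^r,h^l)$ is the function $h(s)=h^r\max(s,0)+h^l\min(s,0)$. To unit entries of $\mathcal K^{uu}$, $\mathcal K^{vv}$ and $\mathcal K^{vu}$ we assign, respectively, the slopes
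$$
\sum_{k=1,3}\mu_k(\dot u_k^-,\dot u_k^+),\qquad -\sum_{k=2,4}\mu_k(\dot v_k^-,\dot v_k^+),\qquad -\sum_{k=1,3}\mu_k(\dot v_k,\dot v_k). \tag{4}
$$
Let $h_{ij}$ be the resulting total edge from $j$ to $i$.

**Lemma 1.** *The three pairs in (4) have signs $(-,+)$, $(+,-)$ and $(+,+)$. Hence there is a rational $\chi\in(0,1)$ such that every pair with*
$$
\min(h^r,h^l)\ge-\chi\max(h^r,h^l)
$$
*is a non-negative combination of the third pair and one of the other two.*

We call such edges *admissible*, and always realise them in this way.

*Proof.* The jump condition gives $Z_y^-=Z_y^+\dot Y^+/\dot Y^-$. Put $P_k=Z_y^+\dot y^+$. Since $\dot y$ changes sign at the event,
$$
Z_y^-\dot y^-=-\lambda_kP_k,\qquad \lambda_k=|\dot y^-/\dot y^+|\,\dot Y^+/\dot Y^->0 .
$$
The products $Z_u\dot u$ and $Z_v\dot v$ are constant between events and have sum $1$. Thus $P_{k-1}=1+\lambda_kP_k$, with indices taken cyclically.

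Over one period, the jumps of $|\dot u|$ and $|\dot v|$ make up for their exponential decay. Therefore
$$
\prod_k\lambda_k=e^{-(1+1/\tau)\Delta}\prod_k\dot Y^+/\dot Y^-=\varrho ,
$$
the last expression being the determinant of the monodromy matrix. As $\varrho<1$, iterating the recurrence gives $P_k>0$. Hence $\mu_k$ has the sign of $\dot Y^-$, so that $\mu_1,\mu_2>0>\mu_3,\mu_4$. The signs in (4) follow term by term. The two resulting cones together contain every non-zero vector of the closed positive quadrant in their interior, which gives $\chi$. ∎

### 3.2 Reduction to phase lags

Write $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$, and let $\|\cdot\|$ be the maximum norm. A *$\delta$-solution* is a locally Lipschitz function satisfying, almost everywhere,
$$
\dot\theta_i=\sum_jh_{ij}(\theta_j-\theta_i)+e_i(t),\qquad \|e\|\le\delta\operatorname{osc}\theta. \tag{5}
$$

**Proposition 1.** *Let $\nu>0$ be small enough in terms of the node, $\delta$, and a bound on the row sums of the $\mathcal K^{\alpha\beta}$.*

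*(a) If every $\delta$-solution has $\operatorname{osc}\theta\to0$, then synchrony is exponentially stable.*

*(b) If there is a $\theta^0$ such that every $\delta$-solution starting there has unbounded oscillation, then synchrony is unstable.*

*It suffices that $1/\nu$ exceed a polynomial in $1/\delta$ and the row-sum bound. This threshold does not depend on $N$.*

*Proof.* Choose a point of the orbit between two events. Give a nearby point the coordinates $(\phi,r)$ if it is obtained by a displacement $r$ along the stable Floquet eigenvector, followed by flowing backwards for time $\phi$. Near this point the nodes evolve independently, so a common lag can be removed by a time shift. The distance from the synchronous orbit is comparable to $d=\operatorname{osc}\phi+\|r\|$.

During the next period the coupling adds to each $U_i$ and $V_i$ a term of size $O(\nu d)$ with derivative $O(\nu)$. Each argument therefore crosses zero exactly once near each of its events, transversally, whatever the order of the nodes. Thus node $i$ moves exactly like an isolated node with four constant offsets $\zeta_{ik}=O(\nu d)$. The map over one period is smooth in these offsets:
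$$
\phi_i'=\phi_i-\sum_k\mu_k\zeta_{ik}+O(d^2),\qquad r_i'=\varrho r_i+O(\nu d+d^2).
$$

Each node $j$ stays within $O(\|r\|+\nu d)$ of the orbit delayed by $\phi_j$, and its event times have the same accuracy. At an event of node $i$ we therefore have
$$
u_j-u_i=-s\,\dot u_k^\mp+O(\|r\|+\nu d+d^2),\qquad s=\phi_j-\phi_i,
$$
with the upper sign when $s>0$. The same holds for $v$. This gives
$$
\phi_i'=\phi_i+\nu\sum_jh_{ij}(\phi_j-\phi_i)+O(\nu^2d+\nu\|r\|+d^2).
$$
All constants are independent of $N$ and polynomial in the row-sum bound.

Suppose that $d\le\nu^{3/2}$. The cone $\|r\|\le\sqrt\nu\operatorname{osc}\phi$ is then invariant. Outside it $d\le2\|r\|/\sqrt\nu$, and $\|r\|$ contracts by the factor $\varrho+O(\sqrt\nu)$. Inside it, linear interpolation of the successive lags with time step $\nu$ gives an $O(\sqrt\nu)$-solution of (5). This can be continued by an exact solution if $d$ ever exceeds $\nu^{3/2}$.

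For (b), start with $r=0$ and an arbitrarily small positive multiple of $\theta^0$. By homogeneity, the solution must leave the set $d\le\nu^{3/2}$.

For (a), note that modulo constants the $\delta$-solutions with initial oscillation $1$ form a compact set under locally uniform convergence. Each of them reaches oscillation below $1/2$, so they do so within a common time. Homogeneity gives a uniform exponential bound, and (a) follows. ∎

### 3.3 The steep PWL network

**Proposition 2.** *There is a $\vartheta\in(0,1)$, depending only on the node, such that each admissible edge has an effective slope*
$$
\tilde h\ge\vartheta\max(h^r,h^l)+(1-\vartheta)\min(h^r,h^l)
$$
*with the following property. Suppose that a symmetric circulant network, with effective slope $\tilde h_d$ at offset $d$, satisfies*
$$
\sum_d\tilde h_d\,(1-\cos(2\pi pd/N))\ge1\qquad\text{for }p=1,\dots,N-1. \tag{6}
$$
*Then synchrony is linearly stable for $F_\epsilon$, provided that first $\nu$ and then $\epsilon$ are small. The thresholds depend only on the node and the row-sum bound, and the one for $1/\nu$ is polynomial in that bound.*

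*Proof.* Inside a layer $0<Y<\epsilon$, use $F$ as the independent variable. Then $dt=\epsilon\,dF/\dot Y$, and $\dot Y$ is bounded away from zero. The passage maps are smooth down to $\epsilon=0$, so the orbit persists.

As in [2, §3], Fourier mode $p$ obeys the variational equation of one node with $w^{\alpha\beta}$ replaced by $w^{\alpha\beta}-\nu L^{\alpha\beta}$, where
$$
L^{\alpha\beta}=\sum_d\mathcal K^{\alpha\beta}_d(1-\cos(2\pi pd/N)).
$$
By the same change of variable, its monodromy matrix converges as $\epsilon\to0$ to an analytic function of $\nu L$, uniformly for bounded $L$. At $\nu=0$ the limiting multipliers are $1$ and $\varrho$. The first moves to
$$
1-\nu\lim_{\epsilon\to0}\int\Big[Z_uF_\epsilon'(U)(L^{uu}\dot u-L^{vu}\dot v)-\tau^{-1}Z_vF_\epsilon'(V)L^{vv}\dot v\Big]dt+O(\nu^2).
$$

In the limit, the adjoint equation keeps $Z_y\dot Y$ constant across a layer. The measure $Z_uF'_\epsilon\,dt$, or $\tau^{-1}Z_vF'_\epsilon\,dt$, has mass $\mu_k$ and density proportional to $dF/\dot Y^2$. Meanwhile $\dot y$ moves linearly in $F$ from $\dot y^-$ to $\dot y^+$. Each of the first two pairs in (4) is thus replaced by a number strictly between its entries, and the third by its common value.

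This defines $\tilde h$ and $\vartheta$. The perturbed multiplier is $1-\nu\times$(the sum in (6))$+O(\nu^2)$, and the other multiplier remains close to $\varrho$. ∎

The two firing rates can already disagree for two nodes. For the node (1), the $vv$ slopes are proportional to $(1,-2)$. The measure $dF/(2-F)^2$ gives the corresponding effective slope $6\log2-5$. Add a linear edge of slope $2/3$. The lag difference obeys $\dot s=-(h^r+h^l)s=-s/3$, so the Heaviside network is stable. The effective slope is $6\log2-13/3<0$, so the steep PWL network is unstable. Theorem 1 gives the opposite disagreement.

## 4 A ring that follows a prescribed dynamical system

Consider the lattice system
$$
\dot z_X=G(z_{X-1},z_X,z_{X+1},\bar z),\qquad z_X\in\mathbb R^q,\quad X\in\mathbb Z_n, \tag{7}
$$
where a bar denotes the average over $X$. We assume that $G$ is continuous and *inward*, meaning that $z_X^kG^k<0$ whenever $|z_X^k|\ge1$. Write $o_X$ for the last coordinate of $z_X$. It will prescribe the decay rate of the perturbation.

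**Theorem 3.** *Let $G$ be as above and let $\delta>0$. There are an integer $M$, positive constants $\eta,\kappa,\delta_0$, and symmetric admissible edges of the form (2), such that the following hold for every $n$.*

*(a) Every $\delta_0$-solution of (5) either has $\operatorname{osc}\theta\to0$, or from some time on determines an amplitude $c(t)>0$ and variables $z_X(t)\in[-1,1]^q$, through (9) below, with*
$$
c\le\operatorname{osc}\theta\le11c,\qquad \|\dot z_X-\eta G\|\le\eta\delta,\qquad |\dot c/c+\kappa\bar o|\le\kappa\delta. \tag{8}
$$

*(b) For every $z^0\in[-1,1]^{qn}$ there is a $\theta^0$ such that every $\delta_0$-solution starting there satisfies (8) for all $t\geq0$, with $z(0)=z^0$.*

The proof occupies this section and the next.

### 4.1 Two layers of units

We first put (7) into a form that the admissible edges can reproduce. Take a finite set $S$ of *units*, divided into a lower and an upper layer. They have variables $|\xi_{s,X}|\le3/2$ that obey
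$$
\dot\xi_{s,X}=f_s(\xi_{s,X})-\sum_{s',e}A_{ss'e}\,\xi_{s',X+e}\qquad(s\text{ lower}),
$$
$$
\dot\xi_{s,X}=f_s(\xi_{s,X})+\sum_{s',e}B_{ss'e}\,\xi_{s',X+e}+\sum_{s'}\bar B_{ss'}\,\bar\xi_{s'}\qquad(s\text{ upper}).
$$
Here $s'$ runs over the opposite layer, $e\in\{-1,0,1\}$, $A,B\ge0$, and the $f_s$ are continuous and PWL.

A *perturbed solution* is allowed two extra terms. One is an error of size at most $\delta_1$. The other is a restoring force that vanishes on $[-1,1]$ and, on either side, is a fixed positive multiple of the distance to that interval.

**Lemma 2.** *There are such a network and a $\delta_1>0$, with the coordinates of $z$ among the lower units, such that every perturbed solution eventually has $z_X\in[-1,1]^q$ and $\|\dot z_X-G\|\le\delta$. Any $z^0$ in the cube extends to initial data for which this holds from the start.*

*Proof.* This is a variant of the approximation of flows by recurrent networks [13]. Decrease $\delta$ until it is below the inward margin of $G$ on $[-\frac32,\frac32]^{4q}$. Put $\psi(y)=y+\max(-1,\min(y,1))$.

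For any continuous non-polynomial $\psi$, linear combinations of $\psi(\ell(\cdot))$ with $\ell$ affine are dense in the continuous functions on a compact set [14]. Since our $\psi$ is odd, we can approximate each $G^k$ within $\delta/4$ by $-\sum_jA_{kj}\psi(\ell_j)/R$, with $A_{kj}\ge0$. Choose $R\geq1$ so that all $|\psi(\ell_j)|\le R$.

For each coordinate $z$, introduce an upper unit $z'$ and a lower unit $z''$. For each $j$, introduce an upper unit $g_j$. Set
$$
\dot z'=\Lambda(z/2-z'),\quad \dot z''=\Lambda(-z'-z''),\quad \dot g_j=\Lambda\big(\ell_j-\psi^{-1}(Rg_j)\big),\quad \dot z^k=-\sum_jA_{kj}g_j .
$$
In $\ell_j$, any term $-az$ with $a>0$ that is not an average is replaced by $2az''$. The signs are then as required.

After a transient, the restoring force on $z$ is at most twice the bound on its other terms. So $z$ is Lipschitz with a constant independent of $\Lambda$. The other units then track $z/2$, $-z/2$ and $\psi(\ell_j)/R$ with error $O(1/\Lambda)$. Their restoring forces help, because these targets lie in $[-1,1]$. For large $\Lambda$ and $\delta_1=\delta/4$, the inward condition drives $z$ into the cube and keeps it there. For the last claim, start the auxiliary units at their targets. ∎

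### 4.2 The connectivity

We choose parameters in the order
$$
1/\omega,\quad 1/\eta,\quad K,\quad T,\quad 1/\kappa,\quad M,
$$
each sufficiently large in terms of those before it, and put $\Gamma=M^2$ and $\delta_0=1/(2M)$. From now on the constants in $O(\cdot)$ depend only on $\chi$ and the two-layer network. Constants written $C$ may also depend on $\omega,\eta,K$. None depends on $n$.

We shall measure lags by their heights $x_i=\theta_i-\sigma(t)$ above a moving floor. Most heights will be nearly zero. A *base* population at height $c$ will set the amplitude, and *markers* will sit at fixed multiples of $c$. The unit $s$ will sit at
$$
x=c\,(\ell_s+\omega_s\xi_s),\qquad (\ell_s,\omega_s)=\begin{cases}(4,\omega)&s\text{ lower},\\(7,1)&s\text{ upper}.\end{cases} \tag{9}
$$
We call $|\xi_s|\le1$ the *window* of $s$.

**Connections between units.** A connection with coefficients $(b,a)$ adds $b\min(x_i,x_j)-ax_j$ to $\dot x_i$, and likewise with $i$ and $j$ exchanged. Join the lower unit $(s,X)$ to the upper unit $(s',X+e)$ with
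$$
a'=\omega\eta A_{ss'e},\qquad b'=(\eta/\omega)B_{s's,-e}+(1+1/\chi)a'.
$$
Also join $(s,X)$ to every $(s',X')$, with $a=0$ and $b=b_{ss'}/n$, where $b_{ss'}=(\eta/\omega)\bar B_{s's}$.

When $c=1$ and all $|\xi|\le3/2$, every lower height is below every upper height. These connections then give a unit $s$ the input
$$
E_s(x)+\eta\omega_s\,(\text{its input in the two-layer network})+O(\omega^2\eta), \tag{10}
$$
where $E_s$ is affine in the unit's own height, with coefficients $O(\eta/\omega)$.

**Self-interactions.** Let $\Phi^0_s(y)$ equal $y$ on $[0,2]$, fall linearly to zero at the lower end of the window, vanish on the window, and have slope $-1$ above it. Let $\Phi_s^1(y)=\eta\omega_sf_s(\xi)-E_s(y)$ for $y=\ell_s+\omega_s\xi$ with $|\xi|\le3/2$. Interpolate $\Phi^1_s$ linearly to zero outside $[3,5]$ for a lower unit, and outside $[5,9]$ for an upper unit. Its values and slopes are $O(\eta/\omega)$.

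There is a finite set of levels $\mathcal L\subset[2,9]$, with $|\mathcal L|=O(1)$, such that
$$
\Phi_s^0(y)+\Phi_s^1(y)=-y+\sum_{\ell\in\mathcal L}v_{s\ell}\min(y,\ell),\qquad v_{s\ell}=O(1). \tag{11}
$$

**Populations.** Let $P$ consist of $K^2$ base elements, $K$ markers for each level $\ell$, and the units. Besides the $b_{ss'}$ above, define symmetric weights by

| pair $p,p'$ | $b_{pp'}$ |
|---|---|
| base, marker of level $\ell$ | $\ell/K^2$ |
| base, unit | $1/K^3$ |
| marker of level $\ell$, unit $s$ | $v_{s\ell}/K$ |
| two distinct base elements | $b_*$ |

All other weights are zero. Choose $b_*$ so that $\sum_{p'}b_{pp'}=1$ for each base element $p$. Then $b_*\sim K^{-2}$ is positive. Put $a_{pp'}=\kappa/\omega$ between each base element and the unit $o$, and $a_{pp'}=0$ otherwise.

**Placement on the ring.** Number the elements of $P$ from $1$ and put
$$
g_p=p+p^2Q+p^3Q^2,\qquad Q=4|P|^3,\qquad M>3\max_pg_p .
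$$
A sum of three of the $g_p$, taken modulo $M$, determines the first three power sums of the indices. It therefore determines the three indices up to order. The use of such sets to embed graphs in Cayley graphs goes back to Babai and Sós [15].

Let $\mathcal D=\{g_p-g_{p'}\}\subset\mathbb Z_M$, including $0$. Call two residue classes modulo $M$ *compatible* if their difference lies in $\mathcal D$. Otherwise say that they *conflict*. A *copy* is a labelled set $\{i_0\pm g_p:p\in P\}$, with one choice of sign. Its sites are $(p,X)=i_0\pm(g_p+MX)$, and all other sites and classes are *outsiders*.

Two distinct non-zero elements $g_p-g_{p'}$ of $\mathcal D$ are compatible only if they share their first or their second index. A family with this property in pairs shares one index throughout. Consequently:

> Pairwise compatible classes lie in one copy. Three classes of a copy determine it, and every outsider conflicts with at least one of the three.

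Define $b_g=b_{pp'}$ and $a_g=a_{pp'}$ for $g=g_p-g_{p'}\ne0$, and $b_0=a_0=0$. For $g\notin\mathcal D$ put $b_g=-\Gamma$ and $a_g=0$. Place each local pair $(b',a')$ at the offsets $d=\pm(g_{s'}-g_s+Me)$. Within any copy, these kernels join precisely the intended pairs. Finally put
$$
\gamma=\omega\eta+10\sum_da'_d=O(\omega\eta).
$$

For a class $g$, write $m_g$ for the average of $x_j$ over $j\in g$, and $\mathcal M_g(y)$ for the average of $\min(y,x_j)$. The equation that we wish to realise is
$$
\begin{aligned}
\dot x_i={}&-(1-4\kappa/\omega)x_i+\gamma(m_{[i]}-x_i)+\sum_{g\in\mathbb Z_M}\big[b_{g-i}\mathcal M_g(x_i)-a_{g-i}m_g\big]\\
&+\sum_d\big[b'_d\min(x_i,x_{i+d})-a'_dx_{i+d}\big]+e_i,\qquad \|e\|\le\|x\|/M,
\end{aligned} \tag{12}
$$
where $[i]$ is the class of $i$.

**Admissibility.** The expression $b\min(x_i,x_j)-ax_j$ equals $(b-a)x_i$ plus an edge with slopes $(-a,b-a)$. Treat $\gamma m_{[i]}$ as a connection with $a=-\gamma$. The multiples of $x_i$ left over in (12) add up to $-Mh_0x_i$, where
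$$
h_0=\Gamma(1-|\mathcal D|/M)+O(C/M).
$$
Now
$$
-Mh_0x_i=h_0\sum_g(m_g-x_i)-h_0\sum_gm_g,
$$
and the last term is the same for all $i$. We therefore take local edges with slopes $(-a'_d,b'_d-a'_d)$, and periodic edges with slopes
$$
n^{-1}\,(h_0-a_g,\;h_0+b_g-a_g). \tag{13}
$$

The local edges are admissible by the choice of $b'$. For $g\in\mathcal D$ both slopes in (13) are positive. For $g\notin\mathcal D$ they are proportional to $(h_0,h_0-\Gamma)$, which is admissible for large $M$.

Given a $\delta_0$-solution for these edges, define the floor by $\dot\sigma=h_0\sum_gm_g$ and $\sigma(0)=\min_i\theta_i(0)$. Then $x=\theta-\sigma\mathbf 1$ satisfies (12).

## 5 Every perturbation decays or locks

Write $x^\pm$ for the positive and negative parts of $x$, and $m_g^\pm$ for their class averages. Differential inequalities hold almost everywhere, and are applied to maxima and minima through the sites that attain them.

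### 5.1 Conflicts select a copy

The first estimate shows that the terms containing $\Gamma$ confine activity to one copy. The idea resembles that of permitted sets in threshold-linear networks [16].

**Lemma 3.** *Suppose that $\|x\|\le1$ on an interval. After its first unit of time the following hold.*

*(a) We have $\|x^-\|\le C/M^3$. At a site with $x_i>0$, replacing $x_j$ by $x_j^+$ in the conflict terms changes them by at most $C/M$. The classes with $m_g^+>C/M$, which we call large, lie in one copy.*

*(b) Suppose also that three classes of a fixed copy have $m^+_g\geq1/C$ throughout. Then outsiders have $|x_i|\le C/M^3$. At sites of the copy, (12) holds with all terms involving outsiders deleted, apart from an error $CM^{-1/2}$ and a non-negative term that vanishes when $x_i>0$.*

*No waiting time is needed if $x$ is initially non-negative and supported on the copy.*

*Proof.* Put $\|x\|_1=\sum_g(m_g^++m_g^-)$. Apart from the conflicts and $e$, the right-hand side of (12) is bounded by $C\|x\|$ in the maximum norm and by $C\|x\|_1$ in this norm. We use each of the following inequalities for a fixed fraction of the first time unit.

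If $x_i<0$ then $\mathcal M_g(x_i)\le x_i$, so
$$
\dot x_i\ge\tfrac12\Gamma M|x_i|-C .
$$
Thus $\|x^-\|\le C/(\Gamma M)$, and negative sites contribute at most $C$ to any conflict sum.

For conflicting classes $g$ and $g'$, use $\min(a,b)\ge ab$ on $[0,1]$ to obtain
$$
\dot m_g^+\le C-\Gamma m_g^+m_{g'}^+ .
$$
Hence $\min(m_g^+,m_{g'}^+)\le C\Gamma^{-1/2}=C/M$. Large classes are therefore compatible, and $\|x\|_1\le C$.

Now sum the equations at the negative sites. The total $Y^-=\sum_gm_g^-$ satisfies
$$
\dot Y^-\le-\tfrac12\Gamma MY^-+C .
$$
So $\Gamma Y^-\le C/M$, which proves (a).

In (b), each outsider conflicts with one of the three given classes. The largest positive outsider height $y$ therefore satisfies
$$
\dot y\le-(\Gamma/C-C)y+C/M .
$$
Here we used that the terms containing $a$ or $a'$ are at most $C\|x^-\|$. Thus $y\le y_0:=C/(\Gamma M)$.

Let $Y$ be the sum of $m_g^+$ over outsider classes. Each class is compatible with at most $|\mathcal D|$ others, and $\min(a,b)\ge ab/y_0$ on $[0,y_0]$. Keeping only conflicts between outsiders gives
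$$
\dot Y\le C-(\Gamma/y_0)\,Y\,(Y-|\mathcal D|y_0).
$$
It follows that $\Gamma Y\le CM^{-1/2}$. At a positive site of the copy, the conflict sum has modulus at most $\Gamma(Y+Y^-)$. At a non-positive site it is non-negative. This proves (b).

For the initial data in the last statement, all these bounds hold at the start, and the same inequalities preserve them. ∎

### 5.2 The circuit assembles

Given a copy, let $c$ be the smallest height among its base sites. Say that $x$ is *locked* if $c>0$ and:

1. all base heights are at most $(1+1/K)c$;
2. all markers of level $\ell$ are within $K^{-1/2}c$ of $\ell c$;
3. all units have $|\xi|\le3/2$ in (9);
4. all outsiders have $|x_i|\le c$.

**Lemma 4.** *Suppose that $\|x\|\le1$ on an interval of length $T$, and that $\|x\|\ge1/2$ at its end. Then there is a subinterval of unit length on which $x$ is locked to one copy, with strict inequalities, and on which $c$ varies by a factor less than $2$.*

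*Proof.* Write $\delta_2$ for any quantity bounded by $C(\kappa+M^{-1/2})$. By the order of the parameters, $T\delta_2$ is as small as we wish.

*Step 1: a fixed copy is present for a long time.* In each copy, take the third largest $m_g^+$ among the base classes, and let $L_1$ be its maximum over copies. Define $L_2$ in the same way for markers.

If three classes of a copy are large, then every large class belongs to that copy. For one of the three, average (12) over its positive sites. Outsiders contribute at most $\delta_2$, and the $\gamma$ term contributes at most zero. Since the base weights sum to $1$, we obtain
$$
\dot m_g^+\le\delta_2\quad\text{(base)},\qquad \dot m_g^+\le-\tfrac12m_g^++9L_1+\delta_2\quad\text{(marker)}. \tag{14}
$$
For the second inequality, at most two base classes of the copy exceed $L_1$. Those two classes and the units have total weight $O(1/K)$.

At any site, the large classes that act on it lie in one copy. All but $|S|+4$ of them have mean at most $L_1+L_2$. Each weight $b_g$ with $g\in\mathcal D$ is $O(\eta/\omega+1/K)$, and so is $\sum_db'_d$. Hence
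$$
\frac{d}{dt}\|x^+\|\le-\tfrac12\|x^+\|+C(L_1+L_2)+\delta_2 .
$$
By (14), whenever $L_2$ is large we also have $\dot L_2\le-L_2/2+9L_1+\delta_2$.

Since $\|x\|\ge1/2$ at the end, these inequalities force $L_1\ge2c_0$, for some $c_0=1/C$, at some time in the last $O(\log C)$ units. Fix three base classes that witness this. By (14) their smallest mean was at least $c_0$ at all earlier times after the first unit. Lemma 3(b) therefore applies to one fixed copy on an interval of length $T/2$.

*Step 2: the whole copy is present.* Let $c^*\ge c_0$ be its largest base height, and put
$$
D=\sum_{p\in P}\operatorname*{avg}_{j\in p}\,(c^*-x_j^+)^+ .
$$
Let $\gamma_0>0$ be the minimum of $\gamma$ and the weights $b_{pp'}$ with $p$ in the base and $p'\ne p$. At a site attaining $c^*$, equation (12) gives
$$
-CD-\delta_2\le\dot c^*\le-\gamma_0D+\delta_2 .
$$
Thus $\int D\,dt\le C$. Also $D$ is Lipschitz with constant $C$.

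For any fixed $T_2$ there is consequently a subinterval of length $T_2$ on which $D\le C(T_2/T)^{1/2}$. On it $c^*$ is constant, say $\hat c$, up to $CT_2(\max D+\delta_2)$. Write $\delta_3$ for errors bounded by $C$ times these quantities. They can be made as small as we wish by increasing $T$. We have
$$
m_p\ge\hat c-\delta_3,\qquad |\mathcal M_p(y)-y|\le\delta_3\qquad(0\le y\le\hat c,\ p\in P).
$$
For base classes, moreover, $|m_p-\hat c|\le\delta_3$ and $|\mathcal M_p(y)-\min(y,\hat c)|\le\delta_3$ for all $y\geq0$.

*Step 3: every site finds its place.* The equations below hold at positive sites. At non-positive sites they are lower bounds, which is all we need.

A base site obeys $\dot x=\gamma(\hat c-x)+\delta_3$, and so approaches $\hat c$. A marker obeys
$$
\dot x=-x+\ell\min(x,\hat c)+\gamma(m_p-x)+O(x/K)+\delta_3 . \tag{15}
$$
Below $\hat c$ this is at least $x/2+\gamma\hat c/2$, so all markers rise above $\hat c$. The $\gamma$ term has the favourable sign at the maximum and the minimum of each class. Hence all markers approach $\ell\hat c\,(1+O(1/K))$.

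Once the markers are in place, (11) shows that a unit obeys
$$
\dot x=\hat c\,\Phi_s^0(x/\hat c)+\gamma(m_s-x)-\sum a'_dx_{i+d}+O(\eta/\omega+K^{-1/2})\,x+\delta_3 . \tag{16}
$$
Since $\Phi^0_s(y)\le-y/9$ for $y\ge9$, all unit heights fall below $9\hat c$. The choice of $\gamma$ then gives
$$
\gamma m_s-\sum a'_dx_{i+d}\ge\gamma\hat c/20,
$$
so no unit can remain near zero. Above $2\hat c$, and at distance at least $\omega\hat c/4$ from the window, the first term of (16) has modulus at least $\omega\hat c/8$. It dominates the others when $\eta\ll\omega^2$ and $K$ is large. Thus every unit reaches $|\xi|\le5/4$.

Each of these relaxations takes time $O(\gamma^{-1}\log C)$. Choose $T_2$ to cover them and one further unit, and then choose $T$. Lemma 3(b) supplies condition 4. ∎

### 5.3 The circuit runs

*Proof of Theorem 3.* If no interval satisfies the hypothesis of Lemma 4 after rescaling, then
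$$
\|x(t)\|<\tfrac12\max_{[t-T,t]}\|x\|
$$
for all $t\ge T$ with $x(t)\neq0$. In this case $x$ decays exponentially.

Otherwise, start from the interval supplied by Lemma 4. Continue for as long as $x$ is locked and $c$ varies by a factor at most $2$ in each unit of time. Lemma 3(b) then applies on each preceding unit interval, after rescaling. Its errors are at most $CM^{-1/2}c$, and condition 4 holds strictly.

All markers and units lie above the base, and $m_o=c(4+\omega\bar o)$. A site in the base class $p$ therefore obeys
$$
\dot x_i=-b_*\sum_{p'\ne p}\operatorname*{avg}_{j\in p'}(x_i-x_j)^++\gamma(m_p-x_i)+\frac{4\kappa}{\omega}(x_i-c)-\kappa\bar o\,c+O(CM^{-1/2}c),
$$
where the sum is over base classes. Let $c^*=(1+\rho)c$ be the largest base height. If $p$ contains the lowest site, then
$$
\dot c=\gamma(m_p-c)-\kappa\bar o\,c+O(CM^{-1/2}c). \tag{17}
$$
At the highest site, the first two terms of the base equation are together at most $-\gamma_0(c^*-m_p)$. Subtracting, and using $\kappa\ll\omega\gamma_0$, gives
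$$
\dot\rho\le-\tfrac12\gamma_0\rho+CM^{-1/2}. \tag{18}
$$
Thus condition 1 is preserved, and $\dot c/c=O(1/K)$.

Equations (15) and (16) now hold with $\hat c=c$ and with additional errors $O(c/K)$. The marker equation points strictly inwards on the boundary of condition 2. The unit equation does so on the boundary of condition 3. Hence none of the continuation conditions can fail, and $x$ remains locked for ever.

Substitute (9)–(11) into (12), and divide by $\eta\omega_sc$. In the time $\eta t$, the units satisfy the two-layer equations with restoring force $\Phi_s^0/(\eta\omega_s)$. The error is
$$
O(\omega)+O\big(K^{-1/2}/(\omega\eta)\big)+\delta_2,
$$
where the first term includes $\gamma(m_s-x)$. This is less than $\delta_1$ by the choice of parameters, so Lemma 2 gives the estimate for $\dot z$ in (8).

By (18), eventually $\rho\le CM^{-1/2}$. Equation (17) then gives the estimate for $\dot c/c$ once $M$ is large. The bounds on $\operatorname{osc}\theta$ follow from locking. This proves (a).

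For (b), give the base height $1$, the markers their levels, and the outsiders height $0$. Give the units the initial data of Lemma 2. Then Lemma 3 needs no waiting time and $\rho(0)=0$, so all the estimates hold from the start. ∎

### 5.4 Size of the construction

Every requirement above asks that one of $1/\omega,1/\eta,K,T,1/\kappa,M$ exceed a polynomial in the preceding parameters and the size of the two-layer network. That size counts its units, its kinks, bounds on its coefficients and slopes, and $1/\delta$. In particular, the constants $C$ and the residues $g_p$ are polynomially bounded. The relaxations in Lemma 4 use scalar comparison, so they introduce no exponentially large constants.

For a fixed rational node, the orbit is a non-degenerate solution of finitely many analytic equations. The slopes (4) can therefore be computed to any precision by Newton's method, in polynomial time. We may replace the entries of $\mathcal K^{\alpha\beta}$ by non-negative rationals, changing the slopes in each row by at most $\delta_0/2$ in total. Proposition 1 is then applied with tolerance $\delta_0/2$.

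## 6 Automata and the stability of synchrony

*Proof of Theorem 1.* We simulate the automaton using two registers and a clock, in the manner of Branicky [17]. We must allow arbitrary initial data.

Represent each non-zero state $a$ by a basis vector $\mathbf e_a$. Let $E_a(y)\in[0,1]$ be a Lipschitz function that equals $1$ for $\|y-\mathbf e_a\|\le1/8$ and vanishes for $\|y-\mathbf e_a\|\ge1/4$. *Decode* $y$ as $a$ if $\|y-\mathbf e_a\|<1/4$, and as $0$ if there is no such $a$. For the rule $f$, with $\mathbf e_0=0$, define
$$
T_f(y_1,y_2,y_3)=\sum_{a_1,a_2,a_3\ne0}E_{a_1}(y_1)E_{a_2}(y_2)E_{a_3}(y_3)\,\mathbf e_{f(a_1,a_2,a_3)},
$$
$$
T_{\rm id}(y)=\sum_{a\ne0}E_a(y)\mathbf e_a .
$$
Let $W(y)$ act on each coordinate as $\operatorname{sign}(y)(|y|-2)^+$. With a clock $p_X\in\mathbb C$ and registers $y_X,y_X'$, set
$$
\begin{aligned}
\dot p_X&=-p_X+2(1+\mathrm i)\,\bar p/(1+|\bar p|),\\
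\dot y_X'&=\Lambda(\operatorname{Re}\bar p-\tfrac12)^+\big(T_f(y_{X-1},y_X,y_{X+1})-y_X'\big)-W(y_X'),\\
\dot y_X&=\Lambda(-\operatorname{Re}\bar p-\tfrac12)^+\big(T_{\rm id}(y'_X)-y_X\big)-W(y_X),\\
\dot o_X&=-o_X+1-2\min\Big\{1,\ (4|\bar p|-1)^+,\ \sum_a\big(E_a(y_X)+E_a(y_X')\big)\Big\}.
\end{aligned} \tag{19}
$$
Bars still denote averages over $X$. After all coordinates are divided by $3$, this field is inward. Take $\Lambda$ large, and consider solutions with errors of size $\delta$, where $\delta$ is then taken small.

If $|\bar p|\le1/4$ for all time, then $o_X$ approaches $1+O(\delta)$. Otherwise $\bar p$ approaches the unit circle and rotates with speed $1$, up to $O(\delta)$. The two registers are then written alternately. After a transient, one register moves by only $O(\delta)$ while the other is written, and the written register ends within $1/16$ of its target.

The target is a multiple, between $0$ and $1$, of the basis vector prescribed by the decoded inputs. Each write therefore produces either the correct state or $0$. Since $0$ is spreading, induction shows that the decoded configuration agrees with an orbit of the automaton, except that it may contain extra zeros.

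Suppose that there is no immortal configuration on $\mathbb Z_n$. Then every orbit reaches the zero configuration. All targets eventually vanish, and again $o_X$ approaches $1+O(\delta)$. By Theorem 3(a), every $\delta_0$-solution has $\operatorname{osc}\theta\to0$.

Suppose instead that there is an immortal configuration. Load it into both registers, with $p_X=-\mathrm i$ and $o_X=-1$. Every write is then correct, and at all times one register in each cell is within $1/8$ of a basis vector. Hence $o_X=-1+O(\delta)$. By Theorem 3(b), $\operatorname{osc}\theta$ grows exponentially.

The row sums of the $\mathcal K^{\alpha\beta}$ do not depend on $n$. For one small $\nu$, equation (3) therefore defines a profile, and Proposition 1 proves (a).

For (b), every periodic edge (13) has effective slope at least $\vartheta\Gamma/(2n)$ when $M$ is large. The local edges have total size at most $C$. The sum in (6) is thus at least $\vartheta\Gamma M/2-C\geq1$, and Proposition 2 applies.

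Finally, $G$ is explicit and Lipschitz, so a rational approximation in Lemma 2 can be found by search. Together with §5.4, this makes the construction effective. ∎

*Proof of Theorem 2(a).* A set of Wang tiles is NW-deterministic if each tile is determined by its north and west colours. Mazoyer and Rapaport [18] proved that it is undecidable whether such a set admits a doubly periodic tiling of the plane.

Following Kari [19], regard the tiles along a diagonal as a configuration. Replace each pair of adjacent tiles by the unique tile that fits them, or by a spreading state if none does. A doubly periodic tiling gives an immortal configuration on some $\mathbb Z_n$. Conversely, such a configuration is eventually periodic in time, and so gives a doubly periodic tiling. Now apply Theorem 1. ∎

The same reduction shows that no computable function of the profile bounds the size of the smallest unstable ring, when there is one.

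*Proof of Theorem 2(b).* Take a deterministic machine that uses polynomial space and halts within $2^k$ steps on a given input, where $k$ is polynomial in the input length. Add a $k$-bit counter. At each step, advance the machine and the counter, treating halted or malformed configurations as fixed. When the counter overflows, restart from the initial configuration if the machine is accepting, and otherwise produce $0$. From any initial word, the run after the first restart is the true computation. Hence a run can avoid $0$ for ever exactly when the machine accepts.

Implement one step by a layered circuit of polynomial size. Its gates have at most three inputs, all from the preceding layer, and take values in $\{\text{false},\text{true},0\}$, with $0$ spreading. Arrange that every input has a path to the gate that tests for rejection, and that this gate has a path to every output. Feed the outputs back to the inputs, and update all gates simultaneously. The layers carry independent runs. If the machine accepts, some orbit never contains $0$. Otherwise every orbit reaches the zero configuration.

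Take $n=1$. In (19) use one pair of registers for each gate, one clock, and one variable $o$ that reads a chosen gate. The preceding proof applies unchanged. Each component of $G$ is now drawn from a fixed finite list of functions of boundedly many variables. The two-layer network therefore has polynomial size. By §5.4 and Propositions 1 and 2, we obtain in polynomial time a rational symmetric circulant network of size $N=M$.

Synchrony in this network is unstable if the machine accepts, and exponentially stable if it rejects. In both cases it is linearly stable for all sufficiently steep PWL firing rates. Since PSPACE is closed under complementation, the result follows. ∎

## 7 Conclusion

The dependence on switching order found in [2] puts a corner in the phase interaction function. Because the corner is present at every scale, arbitrarily small perturbations of synchrony have nonlinear dynamics. For every node satisfying (N), these dynamics are universal in the sense of Theorem 3, even with weak, reciprocal and translation invariant coupling. This answers the two questions of §1. There is no efficient general criterion for a single ring unless P = PSPACE, and there is no algorithmic criterion for all rings with a given profile. The steep PWL linearisation, which describes lags small compared with $\epsilon$, can disagree with the Heaviside network in either direction.

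These are worst-case results, obtained with designed kernels. They leave room for useful criteria for particular connectivities, such as the exponential kernels of [2]. We have not shown that stability is undecidable for a single finite ring. We have also used the periodic long-range term in (2) in an essential way, to give the whole ring a common amplitude. Whether Theorem 2(a) holds for kernels of purely finite range remains open.

## References

1. H. R. Wilson and J. D. Cowan, Excitatory and inhibitory interactions in localized populations of model neurons, *Biophys. J.* 12 (1972).
2. S. Coombes, Y. M. Lai, M. Şayli and R. Thul, Networks of piecewise linear neural mass models, *Eur. J. Appl. Math.* 29 (2018); arXiv:1801.08366.
3. L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, *Phys. Rev. Lett.* 80 (1998).
4. R. Edwards, Analysis of continuous-time switching networks, *Physica D* 146 (2000).
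5. S. A. Burden, S. S. Sastry, D. E. Koditschek and S. Revzen, Event-selected vector field discontinuities yield piecewise-differentiable flows, *SIAM J. Appl. Dyn. Syst.* 15 (2016).
6. M. Timme and F. Wolf, The simplest problem in the collective dynamics of neural networks: is synchrony stable?, *Nonlinearity* 21 (2008); arXiv:0810.4472.
7. V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. Syst. Sci.* 62 (2001).
8. M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058 (2026).
9. I. O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434 (2026).
10. T. S. Cubitt, D. Pérez-García and M. M. Wolf, Undecidability of the spectral gap, *Nature* 528 (2015).
11. P. C. Bressloff, Spatially periodic modulation of cortical patterns by long-range horizontal connections, *Physica D* 185 (2003).
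12. P. Ashwin, S. Coombes and R. Nicks, Mathematical frameworks for oscillatory network dynamics in neuroscience, *J. Math. Neurosci.* 6 (2016).
13. K. Funahashi and Y. Nakamura, Approximation of dynamical systems by continuous time recurrent neural networks, *Neural Networks* 6 (1993).
14. M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* 6 (1993).
15. L. Babai and V. T. Sós, Sidon sets in groups and induced subgraphs of Cayley graphs, *European J. Combin.* 6 (1985).
16. R. H. R. Hahnloser, H. S. Seung and J.-J. Slotine, Permitted and forbidden sets in symmetric threshold-linear networks, *Neural Comput.* 15 (2003).
17. M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.* 138 (1995).
18. J. Mazoyer and I. Rapaport, Global fixed point attractors of circular cellular automata and periodic tilings of the plane: undecidability results, *Discrete Math.* 199 (1999).
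19. J. Kari, The nilpotency problem of one-dimensional cellular automata, *SIAM J. Comput.* 21 (1992).
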